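# Transfer Learning for High-dimensional Linear Regression: A Short Proof of the Oracle Trans-Lasso Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence rate of the Oracle Trans-Lasso of Li, Cai and Li (2020), for both estimation and prediction. One deterministic lemma handles both steps of the algorithm, and an independent copy of the primary sample handles their dependence. The only probabilistic input is Bernstein's inequality, and no sample size condition is needed. The bound originally stated is recovered whenever the contrast size $h$ is at most of order $s\sqrt{\log p/n_0}$. We show that it is false beyond this range, and that a simple safeguard restores it. The proof also covers heterogeneous designs.

## 1. Introduction

A regression study with few observations can often borrow strength from larger, related studies. A common strategy is to fit the pooled data and then correct the fit on the study of interest. Li, Cai and Li (2020), hereafter LCL, implemented this strategy with two Lasso fits. Their main theorem gives the convergence rate of the resulting estimator. Our purpose is to prove that rate simply and completely.

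### 1.1 Transfer Learning in Sparse Linear Models

We observe mutually independent pairs $(x_i^{(k)},y_i^{(k)})$ with
$$
y_i^{(k)}=(x_i^{(k)})^\top w^{(k)}+\epsilon_i^{(k)},\qquad \mathbb E[\epsilon_i^{(k)}\mid x_i^{(k)}]=0,\qquad i=1,\dots,n_k,\quad k\in\mathcal A\cup\{0\}.
$$
Study $0$ is the primary study, and the target is $\beta=w^{(0)}\in\mathbb R^p$. The set $\mathcal A$ of informative auxiliary studies is known. The parameter space $\Theta_1(s,h)$, where $s\ge1$, is defined by
$$
\|\beta\|_0\le s,\qquad \max_{k\in\mathcal A}\|\beta-w^{(k)}\|_1\le h .
$$
Let $X^{(k)}$ and $y^{(k)}$ be the design and response of study $k$, and put
$$
N=n_0+\sum_{k\in\mathcal A}n_k,\qquad \tau_N=\sqrt{\frac{\log p}{N}},\qquad \tau_0=\sqrt{\frac{\log p}{n_0}},
$$
$$
\mathcal L(b)=\frac1{n_0}\|X^{(0)}(b-\beta)\|_2^2\ \vee\ \|b-\beta\|_2^2 .
$$
Theorem 1 of LCL assumes
$$
s\tau_N^2+h\tau_0=o(\tau_0^{1/2}) \tag{1}
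$$
and asserts that the Oracle Trans-Lasso $\hat\beta$ satisfies, uniformly on $\Theta_1(s,h)$,
$$
\mathcal L(\hat\beta)=O_P\big\{s\tau_N^2+(s\tau_0^2\wedge h\tau_0\wedge h^2)\big\}. \tag{2}
$$

### 1.2 Our Contributions

We prove, without assuming (1), that
$$
\mathcal L(\hat\beta)=O_P\big\{s\tau_N^2+(h\tau_0\wedge h^2)\big\}. \tag{3}
$$
This is (2) whenever $h\lesssim s\tau_0$. That restriction cannot be removed, because **(2) is false as printed** for $h\gg s\tau_0$ (Theorem 2). The rate (2) holds for every $h$ if the auxiliary data are discarded when $h>s\tau_0$ (Proposition 1).

LCL analyze the two steps of the algorithm separately, divide each analysis into two cases, and use four restricted eigenvalue events. We instead compare each Lasso fit with a hard-thresholded version of its target. A single lemma, with no cones or cases, then serves both steps and produces all three terms of (3).

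The proof also settles a point left open in theirs. If $u$ is the error of the pooled fit, the second step requires a bound on $\|X^{(0)}u\|_2^2/n_0$, and $u$ depends on $X^{(0)}$. LCL invoke their Lemma 3 here, but it controls only $\|u\|_1$, $\|u\|_2$ and the pooled prediction error. A bound uniform in $u$ loses a factor $1+s\tau_0^2$, which can diverge under (1). We obtain the required bound by adding two optimality inequalities.

### 1.3 Related Literature

Two-step transfer estimators appear in Bastani (2021) and LCL. The closest later result is Theorem 1 of Tian and Feng (2023). It gives the estimation part of (3) for generalized linear models, using a localization argument and conditions linking $s$, $h$, $p$ and the sample sizes. He et al. (2024) study a related two-step method assuming $n_0\gtrsim s\log p$. For ordinal responses, Fu and Yang (2026) either split the primary sample or obtain $s\log p/\sqrt{Nn_0}$ in place of $s\log p/N$. Lim and Kolar (2026) note that their transfer bounds miss the target-only rate for large contrasts, and recover it by a projection.

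Our references to LCL concern the June 2020 preprint. As we recall, the journal version adds the hypothesis $h\lesssim s\tau_0$, and Theorem 2 is not directed at that version.

The tools below are classical. The ideal risk is due to Donoho and Johnstone (1994), and was used in regression by Candès and Tao (2007) and Zhou (2010). The design inequalities follow Raskutti et al. (2011) and Loh and Wainwright (2012). Counting the Lasso's support through its optimality conditions appears in Bickel et al. (2009) and Belloni and Chernozhukov (2013). Lounici et al. (2011) use that count for lower bounds. The independent copy is a block version of the stability argument of Bousquet and Elisseeff (2002). Our contribution is to combine these tools into a short proof.

### 1.4 Organization and Notation

Section 2 states the convergence rate and the counterexample. Section 3 treats large contrasts and heterogeneous designs, and Section 4 concludes. The proofs are in the Appendix.

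We write $\vee$ and $\wedge$ for maximum and minimum, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The pair $(X,y)$ stacks all $N$ observations. Throughout, $p\ge2$, and limits are taken as $n_0,p\to\infty$. The positive constants $c,C$ may change between occurrences and depend only on the constants in Conditions 1 and 2.

## 2. Estimation with a Known Informative Set

### 2.1 The Oracle Trans-Lasso

**Algorithm 1** (LCL).

*Step 1.* Compute
$$
\hat w\in\arg\min_{\theta}\ \frac1{2N}\|y-X\theta\|_2^2+\lambda_w\|\theta\|_1 .
$$
*Step 2.* Output $\hat\beta=\hat w+\hat\delta$, where
$$
\hat\delta\in\arg\min_{\theta}\ \frac1{2n_0}\|y^{(0)}-X^{(0)}(\hat w+\theta)\|_2^2+\lambda_\delta\|\theta\|_1 .
$$

Ties are broken by a fixed measurable rule. With $\alpha_k=n_k/N$, the two steps estimate
$$
w=\sum_{k\in\mathcal A\cup\{0\}}\alpha_kw^{(k)}\qquad\text{and}\qquad \delta=\beta-w .
$$
On $\Theta_1(s,h)$ we have $\|\delta\|_1\le h$.

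### 2.2 Theoretical Properties

We work under the two conditions of LCL.

**Condition 1.** For $k\in\mathcal A\cup\{0\}$, the rows of $X^{(k)}$ have law $N(0,\Sigma)$. The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

**Condition 2.** For $k\in\mathcal A\cup\{0\}$, we have $\mathbb E[(y_i^{(k)})^2]\le M$ and $\mathbb E\exp(t\epsilon_i^{(k)})\le\exp(C_0t^2)$ for all real $t$.

The ideal risk of $\theta\in\mathbb R^p$ at level $\lambda$ is
$$
\rho_\lambda^2(\theta)=\sum_{j=1}^p(\theta_j^2\wedge\lambda^2)=\min_{a\in\mathbb R^p}\big\{\|\theta-a\|_2^2+\lambda^2\|a\|_0\big\}. \tag{4}
$$
The minimum is attained by hard thresholding $\theta$ at $\lambda$.

**Theorem 1** (Convergence rate of Oracle Trans-Lasso). *Assume Conditions 1 and 2. There is a constant $c_*\ge1$, depending only on $\Lambda$, $C_0$ and $M$, with the following property. Let $\lambda_w=c_1\tau_N$ and $\lambda_\delta=c_2\tau_0$ with $c_1,c_2\ge c_*$. With probability at least $1-C/p-Ce^{-cn_0}$,*
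$$
\mathcal L(\hat\beta)\le C\big\{\rho^2_{\lambda_w}(w)+\rho^2_{\lambda_\delta}(\delta)\big\}. \tag{5}
$$
*On $\Theta_1(s,h)$, this implies*
$$
\mathcal L(\hat\beta)\le C(c_1\vee c_2)^2\left\{\frac{s\log p}{N}+\Big(h\sqrt{\frac{\log p}{n_0}}\wedge h^2\Big)\right\}. \tag{6}
$$

**Remark 1.** LCL display a factor $\max_k\{\mathbb E(y_i^{(k)})^2\}^{1/2}$ in $\lambda_w$, which we absorb in $c_1$. In their setting the tuning constants need not depend on $\Lambda$. Specifically, suppose that (1) holds, $\Sigma_{jj}=1$ and $\log p\le n_0$. Then (3) holds for any fixed $c_1\ge C_1\sqrt{C_0+M}$ and $c_2\ge C_1\sqrt{C_0}$, where $C_1$ is an absolute constant.

The next theorem shows that the term $s\tau_0^2$ cannot be inserted into the minimum in (6).

**Theorem 2** (Lower bound for Oracle Trans-Lasso). *Let $\mathcal A=\{1\}$ and $\Sigma=I_p$, with standard normal noise independent of the designs. Suppose that $n_1/n_0\to\infty$ and $\tau_0\le h\le(p\tau_0)\wedge\tau_0^{-1}$. Let $\beta=0$, and let $w^{(1)}$ have $\lfloor h/\tau_0\rfloor$ entries equal to $\tau_0$ and the rest zero. For any bounded $c_1,c_2\ge c_*$,*
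$$
\mathbb P\{\mathcal L(\hat\beta)\ge c\,h\tau_0\}\to1 .
$$

These models lie in $\Theta_1(s,h)$ for every $s$, and they satisfy both conditions with $M=2$. The rate in (2) is at most $2s\tau_0^2$, so (2) fails for them whenever $h/(s\tau_0)\to\infty$. For example, take $s=h=1$ and $p=n_0^2$. Then (1) holds and (2) asserts a loss of order $\tau_0^2$, whereas the loss has order $\tau_0$.

## 3. Extensions to Large Contrasts and Heterogeneous Designs

### 3.1 Large Contrasts

The rate (2) is attained once the estimator may ignore the auxiliary data. This choice can be made from $(s,h)$ or by validation.

For validation, split the primary sample into halves $\mathcal I$ and $\mathcal I^c$. Run Algorithm 1 with primary sample $\mathcal I$, once without auxiliary data to get $\hat\beta_0$ and once with $\mathcal A$ to get $\hat\beta_1$. Let $Q(b)$ be the mean squared residual of $b$ on $\mathcal I^c$. Set $\tilde\beta=\hat\beta_0$ if $Q(\hat\beta_0)+\tau_0^2<Q(\hat\beta_1)$, and $\tilde\beta=\hat\beta_1$ otherwise.

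**Proposition 1** (The rate for all $h$). *Assume Conditions 1 and 2, and tune each run as in Theorem 1 with fixed $c_1,c_2$. The following hold uniformly on $\Theta_1(s,h)$.*

*(i) Algorithm 1, with $\mathcal A$ replaced by $\emptyset$ when $h>s\tau_0$, satisfies (2).*

*(ii) The estimator $\tilde\beta$, which uses neither $s$ nor $h$, attains the rate in (2) for the loss $\|\tilde\beta-\beta\|_2^2$.*

### 3.2 Heterogeneous Designs

Now let study $k$ have its own covariance $\Sigma^{(k)}$, with eigenvalues in $[1/\Lambda,\Lambda]$. With sums over $\mathcal A\cup\{0\}$, put
$$
\bar\Sigma=\sum_k\alpha_k\Sigma^{(k)},\qquad w=\bar\Sigma^{-1}\sum_k\alpha_k\Sigma^{(k)}w^{(k)},\qquad \delta=\beta-w .
$$
Let $H_k=\bar\Sigma^{-1}(\Sigma^{(k)}-\Sigma^{(0)})$. As in LCL, let $C_\Sigma$ be one plus the largest $\ell_1$-norm of a column of any $H_k$.

**Corollary 1** (Heterogeneous designs). *In this setting, Theorem 1 holds with $h$ replaced by $C_\Sigma h$ in (6).*

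This recovers Theorem 4 of LCL for $C_\Sigma h\lesssim s\tau_0$, again without a sample size condition.

## 4. Discussion

The loss of the Oracle Trans-Lasso is bounded by two ideal risks: that of the pooled coefficient at the pooled noise level, and that of the contrast at the primary noise level. Sparsity is used only to evaluate these two sums. Reusing the primary sample costs at most a constant factor, even when $s$ is much larger than $n_0$. We have not revisited the minimax lower bounds of LCL or their procedure for unknown $\mathcal A$. It would be useful to know whether the independent copy also removes the need for sample splitting in likelihood models such as that of Fu and Yang (2026).

## Appendix A. Proofs in Section 2

### A.1 Two lemmas

For $\kappa\ge1$, call a matrix $B$ *$(\kappa,\tau)$-regular* if, for all $v\in\mathbb R^p$,
$$
\|v\|_2\le\kappa(\|Bv\|_2+\tau\|v\|_1)\qquad\text{and}\qquad \|Bv\|_2\le\kappa(\|v\|_2+\tau\|v\|_1).
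$$

**Lemma 1.** *Let $B$ be $(\kappa,\tau)$-regular. Let $\hat\theta$ minimize $\frac12\|\mu+\xi-B\theta\|_2^2+\lambda\|\theta\|_1$, where $\lambda>0$ and $\|B^\top\xi\|_\infty\le\lambda/2$. Suppose that $a\in\mathbb R^p$ and $r$ satisfy*
$$
\|\mu-Ba\|_2+2\lambda\|a\|_0^{1/2}\le r\qquad\text{and}\qquad 24\kappa^3r\tau\le\lambda. \tag{7}
$$
*Then*
$$
\|\hat\theta-a\|_2\le2\kappa^2r,\qquad \|B\hat\theta-\mu\|_2\le2\kappa r,\qquad \lambda\|\hat\theta\|_0^{1/2}\le4\kappa\|B\hat\theta-\mu\|_2 .
$$

*Proof.* The optimality condition is
$$
B^\top(\mu+\xi-B\hat\theta)=\lambda z,\qquad z\in\partial\|\hat\theta\|_1. \tag{8}
$$
Put $v=\hat\theta-a$. Off the support of $a$ we have $z_jv_j=|v_j|$, so $\langle z,v\rangle\ge\|v\|_1-2\|a\|_0^{1/2}\|v\|_2$. Taking the inner product of (8) with $v$ and using regularity gives
$$
\|Bv\|_2^2+\tfrac\lambda2\|v\|_1\le\|\mu-Ba\|_2\|Bv\|_2+2\lambda\|a\|_0^{1/2}\|v\|_2\le\kappa r(\|Bv\|_2+\tau\|v\|_1).
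$$
Since $\kappa r\tau\le\lambda/4$, we get $\|Bv\|_2^2+\frac\lambda4\|v\|_1\le\kappa r\|Bv\|_2$. Hence $\|Bv\|_2\le\kappa r$ and $\tau\|v\|_1\le\kappa^2r^2\tau/\lambda\le r$. Regularity now gives the first claim, and the triangle inequality gives the second.

Next put $m=\|\hat\theta\|_0$ and $E=\|B\hat\theta-\mu\|_2$. Taking the inner product of (8) with $\operatorname{sign}(\hat\theta)$ gives
$$
\lambda m\le\tfrac\lambda2m+\kappa(\sqrt m+\tau m)E .
$$
Since $\kappa\tau E\le2\kappa^2r\tau\le\lambda/4$, the third claim follows. ∎

The second lemma is standard, and we include its proof for completeness. It rests on Bernstein's inequality for products (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). If $(U_i,V_i)$ are independent pairs with $\|U_i\|_{\psi_2},\|V_i\|_{\psi_2}\le1$, then for an absolute $c_0>0$ and all $t>0$,
$$
\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n(U_iV_i-\mathbb EU_iV_i)\Big|>t\Big)\le2e^{-c_0n(t^2\wedge t)}. \tag{9}
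$$

**Lemma 2.** *Let $(x_i,\zeta_i)$, $i\le n$, be independent pairs. Suppose that each $x_i$ is centered Gaussian with covariance eigenvalues in $[1/\Lambda,\Lambda]$, and that $\|\zeta_i\|_{\psi_2}\le\sigma$. Let $B$ have rows $x_i^\top/\sqrt n$, and put $\xi=\zeta/\sqrt n$ and $\tau=\sqrt{\log p/n}$. For some $\kappa\ge1$ depending only on $\Lambda$, each of the following holds with probability at least $1-C/p-Ce^{-cn}$:*

*(a) $\|Bv\|_2\le\kappa\|v\|_2$, for a given vector $v$ that is fixed or independent of $B$;*

*(b) $\|B^\top\xi-\mathbb EB^\top\xi\|_\infty\le\kappa\sigma\tau$;*

*(c) $B$ is $(\kappa,\tau)$-regular.*

*Proof.* Taking $t=1$ in (9) gives (a), and also $\|\xi\|_2\le C\sigma$. Fix a small $\tau_*\in(0,1]$ depending on $\Lambda$.

Suppose that $\tau\le\tau_*$. Then (b) follows from (9) with $t=C\tau$ and a union bound over coordinates. For (c), put $\Gamma=B^\top B-\mathbb EB^\top B$ and $m=\lfloor\tau_*^2/\tau^2\rfloor$. Take a $1/4$-net of the unit sphere on each support of size $m\wedge p$. These nets can be chosen to contain at most $(9p)^{2m}\le e^{10\tau_*^2n}$ pairs of points in total. The maximum of a bilinear form over two spheres is at most twice its maximum over their nets. So for small $\tau_*$, (9) shows that with probability at least $1-2e^{-cn}$,
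$$
|v_1^\top\Gamma v_2|\le\|v_1\|_2\|v_2\|_2/(4\Lambda)\qquad\text{for all $m$-sparse }v_1,v_2 .
$$
Split any $v$ into blocks of $m$ coordinates, in decreasing order of magnitude. The $\ell_2$-norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt m$. Therefore
$$
|v^\top\Gamma v|\le\|v\|_2^2/(2\Lambda)+C\tau^2\|v\|_1^2 .
$$
This gives (c), since $\mathbb EB^\top B$ has eigenvalues in $[1/\Lambda,\Lambda]$.

If $\tau>\tau_*$, then (9) with $t=C\tau^2$ and a union bound show that every column of $B$ has norm at most $C\tau$. Cauchy–Schwarz gives (b). Part (c) follows from $\|Bv\|_2\le C\tau\|v\|_1$ and $\|v\|_2\le\tau\|v\|_1/\tau_*$. ∎

### A.2 Proof of Theorem 1

Conditions 1 and 2 give $\|w^{(k)}\|_2^2\le\Lambda M$. Hence
$$
\rho_{\lambda_w}(w)+\rho_{\lambda_\delta}(\delta)\le\|w\|_2+\|\delta\|_2\le C, \tag{10}
$$
and the entries of $y-Xw$ have $\psi_2$-norm at most $C$. Let $a$ and $b$ attain the minimum in (4) for $\rho_{\lambda_w}(w)$ and $\rho_{\lambda_\delta}(\delta)$, respectively. Put $u=\hat w-w$ and
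$$
B=\frac{X}{\sqrt N},\quad \xi=\frac{y-Xw}{\sqrt N},\quad B_0=\frac{X^{(0)}}{\sqrt{n_0}},\quad \xi_0=\frac{y^{(0)}-X^{(0)}w}{\sqrt{n_0}},\quad \varepsilon=\frac{\epsilon^{(0)}}{\sqrt{n_0}} .
$$
Form a second data set by replacing the primary sample with an independent copy and keeping the auxiliary samples. Mark its quantities with primes. Then $u'$ is independent of $B_0$, and $u$ is independent of $B_0'$.

The vectors $B^\top\xi$, $B_0^\top\varepsilon$ and $Z=B_0^\top\xi_0-B_0'^\top\xi_0'$ have mean zero. Also, $\tau_0=\sqrt{N/n_0}\,\tau_N$. For large $c_*$, Lemma 2 therefore shows that the following hold together with the stated probability.

- The matrices $B,B'$ are $(\kappa,\tau_N)$-regular, and $B_0$ is $(\kappa,\tau_0)$-regular.
- The bound (a) holds for $B(w-a)$, $B'(w-a)$, $B_0(\delta-b)$, $B_0u'$ and $B_0'u$.
- The scores satisfy
$$
\|B^\top\xi\|_\infty\vee\|B'^\top\xi'\|_\infty\le\frac{\lambda_w}2,\qquad \|B_0^\top\varepsilon\|_\infty\le\frac{\lambda_\delta}2,\qquad \|Z\|_\infty\le\sqrt{\frac N{n_0}}\,\lambda_w. \tag{11}
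$$

The rest of the proof is deterministic. Set
$$
r_1=3\kappa\rho_{\lambda_w}(w),\qquad r_2=3\kappa\rho_{\lambda_\delta}(\delta)+25\kappa^3r_1 .
$$
By (10), both are bounded independently of $c_1$ and $c_2$. So for large $c_*$,
$$
24\kappa^3r_1\tau_N\le\lambda_w\qquad\text{and}\qquad 24\kappa^3r_2\tau_0\le\lambda_\delta. \tag{12}
$$

*Part (i): the pooled fit.* Apply Lemma 1 with design $B$, mean $\mu=Bw$, noise $\xi$, comparison vector $a$ and $r=r_1$. Since $\|w-a\|_2\le r_1$, it gives
$$
\|u\|_2\le3\kappa^2r_1,\qquad \lambda_w\|\hat w\|_0^{1/2}\le8\kappa^2r_1. \tag{13}
$$
The same bounds hold for $u'$ and $\hat w'$.

*Part (ii): its error on the primary sample.* Let $F$ and $F'$ be the Step 1 objectives for the two data sets. Put $d=\hat w-\hat w'$ and $D=\sqrt{N/n_0}\,\|Bd\|_2$. By optimality,
$$
F(\hat w')-F(\hat w)\ge\tfrac12\|Bd\|_2^2,\qquad F'(\hat w)-F'(\hat w')\ge0 .
$$
The penalty and the auxiliary samples cancel in $F-F'$, leaving
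$$
\frac{2N}{n_0}(F-F')(w+v)=\|B_0v\|_2^2-\|B_0'v\|_2^2-2\langle Z,v\rangle+\text{const}.
$$
Adding the two inequalities and dropping $-\|B_0'u'\|_2^2$ gives
$$
\|B_0u\|_2^2\le\|B_0u'\|_2^2+\|B_0'u\|_2^2+2\langle Z,d\rangle-D^2. \tag{14}
$$
By (a) and (13), each of the first two terms is at most $(3\kappa^3r_1)^2$. Next, (13) gives $\lambda_w\|d\|_0^{1/2}\le12\kappa^2r_1$. By regularity and (12),
$$
\lambda_w\|d\|_1\le12\kappa^2r_1\|d\|_2\le12\kappa^3r_1\|Bd\|_2+\tfrac12\lambda_w\|d\|_1 .
$$
With (11), this yields $\langle Z,d\rangle\le24\kappa^3r_1D$. The last two terms of (14) therefore sum to at most $(24\kappa^3r_1)^2$, and
$$
\|B_0u\|_2\le25\kappa^3r_1. \tag{15}
$$

*Part (iii): the correction.* Step 2 is a Lasso with design $B_0$, mean $\mu=B_0(\delta-u)$ and noise $\varepsilon$. By (a), (12) and (15), condition (7) holds with comparison vector $b$ and $r=r_2$. Moreover,
$$
B_0(\hat\beta-\beta)=B_0\hat\delta-\mu,\qquad \hat\beta-\beta=(\hat\delta-b)+(b-\delta)+u .
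$$
Lemma 1 and (13) give $\|B_0(\hat\beta-\beta)\|_2\le2\kappa r_2$ and $\|\hat\beta-\beta\|_2\le3\kappa^2r_2$. This proves (5).

Finally, $w_j=-\delta_j$ off the support of $\beta$, and $\|\delta\|_1\le h$. Thus, for every $\lambda>0$,
$$
\rho_\lambda^2(w)\le s\lambda^2+\rho_\lambda^2(\delta),\qquad \rho_\lambda^2(\delta)\le\lambda h\wedge h^2. \tag{16}
$$
Since $\tau_N\le\tau_0$, (6) follows. ∎

*Proof of Remark 1.* Large tuning constants were needed only for (11) and (12). Under the assumptions of the remark, (16) gives $r_1,r_2\to0$, so (12) eventually holds. The entries of $y-Xw$ and $\epsilon^{(0)}$ have $\psi_2$-norms bounded by absolute multiples of $\sqrt{C_0+M}$ and $\sqrt{C_0}$, respectively. Since $\Sigma_{jj}=1$ and $\tau_0\le1$, (11) follows directly from (9) with an absolute $C_1$. ∎

### A.3 Proof of Theorem 2

Work on the event of Section A.2. The third claim of Lemma 1, applied to Step 2, gives $\lambda_\delta\|\hat\delta\|_0^{1/2}\le4\kappa\mathcal L(\hat\beta)^{1/2}$. Also, $\|\hat\delta-\delta\|_2\le\mathcal L(\hat\beta)^{1/2}+\|u\|_2$. Using $\hat\delta$ as a competitor in (4), and then (13), we obtain
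$$
\rho_{\lambda_\delta}(\delta)\le5\kappa\mathcal L(\hat\beta)^{1/2}+9\kappa^3\rho_{\lambda_w}(w).
$$
Here $\delta=-w$ has $m=\lfloor h/\tau_0\rfloor$ nonzero entries. Each has magnitude $n_1\tau_0/N$, which eventually lies in $[\tau_0/2,\tau_0]$. Hence
$$
\rho_{\lambda_\delta}(\delta)\ge\tfrac12\sqrt m\,\tau_0,\qquad \rho_{\lambda_w}(w)\le c_1\sqrt m\,\tau_N=o(\sqrt m\,\tau_0).
$$
It follows that eventually $\mathcal L(\hat\beta)\ge cm\tau_0^2\ge ch\tau_0/2$ on this event. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Proposition 1

(i) If $h\le s\tau_0$, the rates (2) and (3) coincide. If $h>s\tau_0$, the minimum in (2) equals $s\tau_0^2$. Theorem 1 with $\mathcal A=\emptyset$ gives this rate, because then $N=n_0$ and $\delta=0$.

(ii) Put $e_l=\|\Sigma^{1/2}(\hat\beta_l-\beta)\|_2$ for $l=0,1$. Given $\hat\beta_l$, the difference $Q(\hat\beta_l)-Q(\beta)$ is an average of independent terms with mean $e_l^2$ and variance at most $C(e_l^4+e_l^2)$. By Chebyshev's inequality, with probability at least $1-C/n_0-C/\log p$,
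$$
|Q(\hat\beta_l)-Q(\beta)-e_l^2|\le e_l^2/2+\tau_0^2/4,\qquad l=0,1 .
$$
On this event, selecting $\hat\beta_0$ implies $e_0^2\le3e_1^2$, and selecting $\hat\beta_1$ implies $e_1^2\le3(e_0^2+\tau_0^2)$. In either case,
$$
\|\tilde\beta-\beta\|_2^2\le3\Lambda\{e_1^2\wedge(e_0^2+\tau_0^2)\}.
$$
By Theorem 1, $e_1^2$ has the rate (3) and $e_0^2+\tau_0^2=O_P(s\tau_0^2)$. The smaller of these two rates is at most the rate in (2). ∎

### B.2 Proof of Corollary 1

Lemma 2 allows the rows to have different covariances. The proof of (5) otherwise requires only $\mathbb EX^\top(y-Xw)=0$ and $\|w\|_2\le C$. Both hold for the new $w$, so (5) is unchanged. For (6), write
$$
\delta=\sum_{k\in\mathcal A}\alpha_k\bar\Sigma^{-1}\Sigma^{(k)}(\beta-w^{(k)}),\qquad \bar\Sigma^{-1}\Sigma^{(k)}=I_p+H_k-\sum_{l}\alpha_lH_l .
$$
The columns of the last matrix have $\ell_1$-norm at most $2C_\Sigma$, so $\|\delta\|_1\le2C_\Sigma h$. Now apply (16) with $2C_\Sigma h$ in place of $h$. ∎
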